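# Learning Measurement Models without Local Independence via Diagonal Balancing and Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—A measurement model groups observed variables by the latent variables that they measure. Recovery guarantees typically require indicators with uncorrelated errors, and searches based on rank tests have a cost exponential in the latent dimension. We show that both restrictions can be lifted together. Each cluster may measure a latent vector of any dimension $k$, and all its errors may be correlated. The latent covariance, the units and an additional heteroskedastic noise are arbitrary. We assume that each cluster is randomly oriented, has a spread error spectrum, and has size at least of order $\log^2 m$, where $m$ is the number of observed variables. Then any fixed ratio above two indicators per latent dimension suffices for exact recovery in polynomial time. At a fixed noise level, $O(m)$ samples are enough, however weak or ill-conditioned the latent variables are. The method has two steps. The first subtracts a complex diagonal from the covariance matrix and forms a graph in which at most $k$ units of weight leave each cluster. The second clusters this graph spectrally. On a family covered by our theorem, the sample size is optimal up to a constant, and every method based on rank tests needs $e^{\Omega(m)}$ tests.**

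***Index Terms*—measurement models, correlated errors, matrix scaling, spectral clustering, rank tests.**

## I. Introduction

Causal relations among latent variables can be studied only after deciding which observed variables measure which latent ones. This assignment is the measurement model [1]. It is usually learned under *local independence*, meaning that the indicators are independent given the latent variables. The assumption fails when items share their wording or sensors share their hardware. Wold's block models [9], [10] drop it and constrain only the covariances between clusters.

Earlier approaches include tetrad and rank tests [1]–[3], likelihood scores [4] and moment methods [5], [6]. Their guarantees need a supply of indicators with uncorrelated errors. Dong, Tenenhaus, Le Brusquet and El Korso [7] proposed to replace the many separate rank tests by one matrix decomposition. For scalar latent variables, they remove the diagonal noise by SVD or HeteroPCA [8] and cluster the rows of the remaining low-rank factor. Their analysis is asymptotic. Block-structured errors have been treated when the blocks are known [11], [12], and in latent class models [13]. With unknown blocks, one must find cuts across which the covariance matrix has low rank. Rank-one cuts are the subject of split decomposition [14]. For large ranks, general submodular methods approximate the sparsest cut only within a factor of order $\sqrt{m/\log m}$ [15].

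The proposal of [7] raises two questions. Can a matrix decomposition find the clusters when the noise is not diagonal? And is it provably more powerful than testing? We answer both positively for randomly oriented clusters. Theorem 3 gives exact recovery with slightly more than $2k$ indicators for a $k$-dimensional latent vector. For comparison, the Anderson–Rubin condition [16] already requires $2k+1$ indicators when the errors are uncorrelated. Theorem 4 shows that rank tests need exponentially many queries on such models. To our knowledge, Theorem 3 is the first polynomial-time exact recovery guarantee with unknown error blocks and latent dimensions proportional to the cluster sizes.

The first step of our method, *diagonal balancing*, turns the covariance matrix into a unitary matrix with a nearly zero diagonal, without increasing the rank of any cut. On the model of [7], the same iteration converges to the true noise variances from every starting point (Theorem 2). The second step clusters the squared moduli of the entries of this unitary matrix.

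Several ingredients come from other fields. In circuit theory, the unitary matrix is a scattering matrix and our update is conjugate matching [17]. Normalizing by a group action follows Kempf and Ness [18], and a related scaling was used for subspace recovery in [19]. That expansion keeps a scaling near a reference point is an idea from [20]. Squared entries of a projection were used for clustering in [21]. Our query lower bound adapts the hidden-bisection argument of [15].

## II. Background

We write $[\![m]\!]=\{1,\dots,m\}$ and $\iota=\sqrt{-1}$. The open upper half-plane is $\mathbb H$ and the open unit disk is $\mathbb D$. For a matrix $M$, $\bar M$ is its entrywise conjugate, $\|M\|$ its spectral norm, and $\|M\|_\infty$ the largest $\ell_1$ norm of a row. For index sets, $M_{S,S'}$ is a submatrix and $M(S,S')$ is the sum of its entries. The letters $C,c$ denote positive absolute constants that may change from line to line.

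### A. Problem Setting

**Definition 1.** A *measurement model with correlated errors* has clusters $\mathcal C(1),\dots,\mathcal C(r)$ that partition $[\![m]\!]$, of sizes $s_\ell$, and latent vectors $\mathbf L_\ell\in\mathbb R^{k_\ell}$. The observed variables are
$$\mathbf X=D(B\mathbf L+\mathbf E)+N_X .$$
Here $\mathbf L=(\mathbf L_1,\dots,\mathbf L_r)$, $\mathbf E$ and $N_X$ are independent centered Gaussian vectors with covariances $\Sigma_L$, $\Theta$ and $\Omega_X$. The matrices $B$ and $\Theta$ are block diagonal, with blocks $B_\ell\in\mathbb R^{s_\ell\times k_\ell}$ and $\Theta_\ell\in\mathbb R^{s_\ell\times s_\ell}$. The matrices $D$ and $\Omega_X$ are diagonal, and $D$ is invertible.

The matrix $D$ carries the units and signs of the variables. Any $\Sigma_L\succeq0$ is allowed, so the latent causal graph is unrestricted. The covariance of $\mathbf X$ is
$$\Sigma_X=D\Sigma_\circ D+\Omega_X,\qquad \Sigma_\circ=B\Sigma_LB^{\mathrm T}+\Theta. \tag{1}$$
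In general it is not low-rank plus diagonal. What remains is the constraint
$$\operatorname{rank}\,(\Sigma_X)_{\mathcal C(\ell),\,\mathcal C(\ell)^c}\le k_\ell. \tag{2}$$
Our goal is to recover the partition without knowing $r$, the $s_\ell$ or the $k_\ell$.

**Remark 1 (Equivalent models).** *Some condition on $\Theta$ is necessary. If $\Theta_\ell$ splits into two diagonal blocks, then $\mathcal C(\ell)$ can equally be described as two clusters, each measuring a copy of $\mathbf L_\ell$.*

Fix $0<\gamma\le\epsilon<1/2$.

**Assumption 1 (Number of indicators).** For every $\ell$, $k_\ell\le(\frac12-\epsilon)s_\ell$.

**Assumption 2 (Spread errors, random orientation).** For every $\ell$:

(i) The eigenvalues of $\Theta_\ell$ lie in $[0,1]$, and any interval of length $\gamma$ contains at most $\epsilon s_\ell/2$ of them.

(ii) $B_\ell=O_\ell B_\ell^0$ and $\Theta_\ell=O_\ell\Theta_\ell^0O_\ell^{\mathrm T}$, where the $O_\ell$ are independent and uniform on $\mathrm{SO}(s_\ell)$, and $B_\ell^0$, $\Theta_\ell^0$, $\Sigma_L$ are fixed.

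The range $[0,1]$ is a normalization, since a scale can be moved into $D$ and $B$. By conditioning, (ii) covers every law of $(B,\Theta)$ that is invariant under rotations within clusters. An example is Gaussian loadings with Wishart error covariances.

Two further quantities enter the bounds. With $v_i=(\Sigma_X)_{ii}/D_{ii}^2$, let
$$\omega=\max_i\,(\Omega_X)_{ii}/D_{ii}^2,\qquad \kappa=\max_i\,\max(v_i,1/v_i).$$
Thus $\omega$ compares the diagonal noise with the correlated errors.

## III. Proposed Method

### A. From Ranks to Graph Cuts via Diagonal Balancing

Let $A$ be a real symmetric $m\times m$ matrix and let $z\in\mathbb H^m$. Put $Z=\mathrm{Diag}(z)$, $Y=\operatorname{Im}Z$ and $G=(A-Z)^{-1}$. Define
$$U_A(z)=I+2\iota\,Y^{1/2}GY^{1/2},\qquad W_A(z)_{ij}=|U_A(z)_{ij}|^2. \tag{3}$$
We regard $W_A(z)$ as a weighted graph on the observed variables. For a poor choice of $z$, nearly all its weight lies on self-loops. To remove them, we use the update
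$$F_A(z)_i=\overline{z_i+1/G_{ii}}. \tag{4}$$

The next theorem gives the basic properties of this construction. All proofs are in Appendix A.

**Theorem 1.** *For every real symmetric $A$ and every $z\in\mathbb H^m$:*

*(i) $U_A(z)$ is symmetric and unitary. Hence $W=W_A(z)$ is symmetric and its rows sum to one.*

*(ii) $W(S,S^c)\le\operatorname{rank}A_{S,S^c}$ for every $S\subset[\![m]\!]$.*

*(iii) If row $i$ of $A$ has a nonzero off-diagonal entry, then $F_A(z)_i\in\mathbb H$, and replacing $z_i$ alone by this value makes $W_{ii}=0$.*

*(iv) Let $D,\Omega$ be real diagonal matrices with $D$ invertible. The substitution $A\mapsto DAD+\Omega$, $Z\mapsto D^2Z+\Omega$ leaves $W$ unchanged and commutes with the update (4). If $D\succ0$, it also leaves $U_A(z)$ unchanged.*

Take $A=\Sigma_X$. The rows of cluster $\ell$ carry total weight $s_\ell$, and by (2) at most $k_\ell$ of it leaves the cluster. This holds however strongly the clusters are correlated. Under Assumption 1, most of the weight therefore stays inside. Algorithm 1 moves this weight off the diagonal.

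**Algorithm 1** Diagonal balancing

1. **Input:** covariance matrix $\widehat\Sigma$, integer $n$.
2. Set $z_i\leftarrow\iota\,\widehat\Sigma_{ii}$ for all $i$.
3. Repeat $2n$ times: $z\leftarrow F_{\widehat\Sigma}(z)$.
4. **Output:** $z$ and $\widehat W=W_{\widehat\Sigma}(z)$.

Under local independence, this iteration performs the subspace identification step of [7].

**Theorem 2.** *Let $\Sigma_X=B\Sigma_LB^{\mathrm T}+\Omega_X$ with $\Sigma_L\succ0$ and $\Omega_X$ diagonal. Suppose that each row of $B$ has exactly one nonzero entry and each column has at least three. From any $z^{(0)}\in\mathbb H^m$, the iterates $z^{(t+1)}=F_{\Sigma_X}(z^{(t)})$ satisfy $|z_i^{(t)}-(\Omega_X)_{ii}|=O(2^{-t})$ as $t\to\infty$.*

**Remark 2.** *In this case $\Sigma_X-\operatorname{Re}Z^{(t)}$ converges to $B\Sigma_LB^{\mathrm T}$, from which the clusters follow as in [7, Theorem 1 and Remark 2]. Unlike the guarantee for HeteroPCA [8], Theorem 2 needs no incoherence condition.*

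### B. Algorithm

*1) Clustering:* Under Assumptions 1 and 2, the balanced graph is close to a matrix that is constant on blocks. That matrix has $r$ eigenvalues of size at least $2\epsilon$, and its other eigenvalues vanish. Algorithm 2 uses this gap to extract one cluster at a time, starting with the small ones. The cluster sizes may therefore be very unequal.

**Algorithm 2** Proposed method

1. **Input:** $\widehat\Sigma$, $\epsilon$, $n$.
2. Compute $\widehat W$ by Algorithm 1 and set $R\leftarrow[\![m]\!]$.
3. **While** $R\ne\emptyset$:
   - Let $\widehat\Pi$ project onto the eigenvectors of $\widehat W_{R,R}$ with eigenvalue at least $\epsilon$.
   - Choose $i\in R$ maximizing $\|\widehat\Pi e_i\|$.
   - Record the cluster $\{j\in R:\|\widehat\Pi e_j-\widehat\Pi e_i\|\le\frac12\|\widehat\Pi e_i\|\}$ and remove it from $R$.
4. **Output:** the recorded clusters.

Our main result is the following.

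**Theorem 3.** *There is an absolute constant $a$ such that the following holds with $K=\gamma^{-a}$. Suppose that Assumptions 1 and 2 hold and that $s_\ell\ge K\log^2m$ for all $\ell$. Then, with probability at least $1-1/m$ over the orientations, Algorithm 2 returns exactly the true partition, simultaneously for all $D$ and $\Omega_X$, all $n\ge K\log(2\kappa)$, and all symmetric inputs satisfying*
$$(1-\eta)\Sigma_X\preceq\widehat\Sigma\preceq(1+\eta)\Sigma_X,\qquad \eta=\frac1{K(1+\omega)}. \tag{5}$$

*2) Sample size and cost:* The sample covariance of $N$ observations satisfies (5) with probability at least $1-2e^{-m}$ once
$$N\ge CK^2(1+\omega)^2m,$$
by [22, Theorem 4.6.1]. This bound involves neither $B$ nor $\Sigma_L$. No lower bound on the loadings or on the angles between latent variables is needed. Since the error in (5) is arbitrary, the model also need only hold approximately.

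The cost is $2n$ matrix inversions and $r$ eigendecompositions. The latent dimensions do not appear in any exponent.

## IV. Comparison with Other Methods

We compare the method with its alternatives through lower bounds rather than simulations. A *rank query* returns the exact rank of $(\Sigma_X)_{S,S'}$ for chosen sets $S,S'$, which may overlap. Error-free tetrad tests, partial correlation tests and the rank tests of [3] are all of this form.

Consider the following family, with $k\ge16$, $s=3k$, $m=2s$ and a parameter $t>0$.

- The two clusters form a uniformly random bisection, and $D=I$, $\Omega_X=0$.
- The blocks $B_1,B_2$ have independent standard Gaussian entries.
- Each $\Theta_\ell$ has uniformly random eigenvectors, and its $j$-th eigenvalue is uniform on $[(j-1)/s,j/s]$.
- $\mathbf L_\ell=t\xi_0+\xi_\ell$, where $\xi_0,\xi_1,\xi_2$ are standard Gaussian vectors in $\mathbb R^k$.

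All these choices are independent. The assumptions hold with $\epsilon=1/6$ and $\gamma=1/24$. For large $m$, Algorithm 2 therefore succeeds with high probability from $O(m)$ samples, using $O(\log(m+t))$ inversions.

**Theorem 4.** *Let $\pi_0=2\big/\binom{m}{m/2}$ be the probability of guessing the bisection. In the family above:*

*(i) For every $t>0$, a randomized adaptive algorithm that sees only the answers to $Q$ rank queries finds the partition with probability at most $\pi_0+2Qe^{-m/36}$.*

*(ii) With $N\le m/6$ samples, the best success probability of any estimator tends to $\pi_0$ as $t\to\infty$.*

Thus no choice of testing order or significance level makes rank testing efficient on this family. The linear sample size is also optimal for it, up to a constant factor.

## V. Conclusion

We showed that local independence is not needed to learn a measurement model efficiently. For randomly oriented clusters with spread error spectra, slightly more than two indicators per latent dimension give exact recovery. Rank tests need exponentially many queries on a family of such models.

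The result has limits. It recovers the partition, not the latent causal graph. It requires clusters of size at least of order $\log^2m$, and its constants are not optimized. We do not know whether the factor two is optimal for polynomial-time methods, although (2) becomes vacuous at $s_\ell=k_\ell$.

## Appendix A

*Proof of Theorem 1.* Every principal submatrix of $A-Z$ is invertible, because $\operatorname{Im}x^*(A-Z)x=-x^*Yx$. The same identity gives $\|G\|\le1/\min_iY_{ii}$.

(i) The matrix $M=Y^{-1/2}(A-\operatorname{Re}Z)Y^{-1/2}$ is real symmetric, and $U=U_A(z)$ equals $(M+\iota I)(M-\iota I)^{-1}$.

(ii) The $(S,S^c)$ block of $(A-Z)G=I$ gives
$$G_{S,S^c}=-\big((A-Z)_{S,S}\big)^{-1}A_{S,S^c}G_{S^c,S^c}.$$
So $U_{S,S^c}$ has rank at most $\operatorname{rank}A_{S,S^c}$. Its singular values are at most one, and $W(S,S^c)=\|U_{S,S^c}\|_F^2$.

(iii) Let $-i$ denote all indices other than $i$, and let $G'=((A-Z)_{-i,-i})^{-1}$. By the Schur complement formula,
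$$\mu_i:=z_i+1/G_{ii}=A_{ii}-A_{i,-i}G'A_{-i,i},\qquad U_{ii}=\frac{\mu_i-\bar z_i}{\mu_i-z_i}. \tag{6}$$
Thus $\mu_i$ does not depend on $z_i$, and $\operatorname{Im}\mu_i=-\|Y_{-i,-i}^{1/2}G'A_{-i,i}\|^2<0$. Setting $z_i=\bar\mu_i$ gives $U_{ii}=0$.

(iv) The substitution maps $G$ to $D^{-1}GD^{-1}$, $Y$ to $D^2Y$, and $\mu_i$ to $D_{ii}^2\mu_i+\Omega_{ii}$. It multiplies $U_{ij}$ by the sign of $D_{ii}D_{jj}$. □

*Proof of Theorem 2.* Let $b_i$ be the nonzero entry of row $i$, in column $\phi(i)$. Put $\zeta_i=z_i-(\Omega_X)_{ii}$ and $\nu_i=-\operatorname{Im}(b_i^2/\zeta_i)>0$. Fix $i$, let $\ell=\phi(i)$, and set
$$P=\Sigma_L^{-1}-\sum_{j\ne i}\frac{b_j^2}{\zeta_j}\,e_{\phi(j)}e_{\phi(j)}^{\mathrm T}.$$
Its imaginary part is diagonal and positive definite, so $x=P^{-1}e_\ell$ exists. By (6) and the Woodbury identity, the updated value of $\zeta_i$ is $b_i^2\bar x_\ell$. Since $\bar x_\ell=x^*Px$, the updated value of $\nu_i$ is
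$$\frac{\operatorname{Im}\bar x_\ell}{|x_\ell|^2}=\frac{x^*(\operatorname{Im}P)x}{|x_\ell|^2}\ \ge\sum_{j\ne i,\ \phi(j)=\ell}\nu_j\ \ge\ 2\min_j\nu_j .$$
Hence $\min_j\nu_j$ at least doubles at each step. Finally, $|\zeta_i|\le b_i^2/\nu_i$. □

The proof of Theorem 3 uses three lemmas. The first constructs a reference point that balances each cluster on average. The second describes the graph at that point. The third shows that such a point attracts the iteration.

Call $z$ *block-constant* if it is constant on each cluster. Let $O$ be the block diagonal matrix with blocks $O_\ell$. For block-constant $z$, $O$ commutes with $Z$, so
$$U:=U_{\Sigma_\circ}(z)=OU^0O^{\mathrm T}$$
with $U^0$ nonrandom. Write $U_{\ell\ell'}$ for the blocks of $U$. Then $\operatorname{tr}U_{\ell\ell}$ and
$$p_{\ell\ell'}=\|U_{\ell\ell'}\|_F^2/s_\ell,\qquad q_\ell=\operatorname{tr}(U_{\ell\ell}^2)/s_\ell$$
do not depend on $O$. Theorem 1 and Assumption 1 give
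$$\textstyle\sum_{\ell'}p_{\ell\ell'}=1,\qquad p_{\ell\ell}\ge\frac12+\epsilon. \tag{7}$$

**Lemma 1.** *Let $\beta=\epsilon^3\gamma^4/7200$. There is a nonrandom block-constant $z^\circ$, with $\operatorname{Im}z_i^\circ\ge\epsilon\gamma/20$ and $|z_i^\circ|\le20/(\epsilon\gamma)$, at which $\operatorname{tr}U_{\ell\ell}=0$ and $p_{\ell\ell}-|q_\ell|\ge4\beta$ for every $\ell$.*

*Proof.* We may take $O=I$. Write the value of $z$ on cluster $\ell$ as
$$z_\ell=\iota\,\frac{1+w_\ell}{1-w_\ell},\qquad |w_\ell|\le\varrho:=1-\epsilon\gamma/10.$$
Every such value satisfies the two stated bounds. Fix $\ell$ and abbreviate $w=w_\ell$, $s=s_\ell$, $k=k_\ell$ and $V=U_{\ell\ell}$. For real $\lambda$, put $\xi(\lambda)=(\lambda+\iota)/(\lambda-\iota)$. Then
$$u(\lambda):=\frac{\lambda-\bar z_\ell}{\lambda-z_\ell}=\frac{1-w}{1-\bar w}\,\varphi(\lambda),\qquad
\varphi=\frac{\xi-\bar w}{1-w\xi}=-\bar w+\frac{(1-|w|^2)\,\xi}{1-w\xi}. \tag{8}$$
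For $\lambda,\lambda'\in[0,1]$, direct computation gives
$$|\xi(\lambda)-\xi(\lambda')|\ge|\lambda-\lambda'|,\qquad |u(\lambda)-u(\lambda')|\ge\frac{\epsilon\gamma}{20}|\lambda-\lambda'|. \tag{9}$$

*A subspace unaffected by the latent variables.* Let $v$ be a complex vector supported on $\mathcal C(\ell)$ with $B_\ell^{\mathrm T}v=0$. Then $x=(\Sigma_\circ-Z)v=(\Theta_\ell-z_\ell I)v$ is also supported there, and $Gx=v$. Hence
$$Vx=u(\Theta_\ell)x\quad\text{for all }x\in\mathcal E:=(\Theta_\ell-z_\ell I)\ker B_\ell^{\mathrm T}, \tag{10}$$
where $\dim\mathcal E\ge s-k$.

*Vanishing traces.* Let $h_\ell=\frac{1-\bar w}{1-w}\operatorname{tr}V$, a continuous function of $(w_1,\dots,w_r)$. Suppose that $|w|=\varrho$. By (9), the eigenvalues $\lambda$ of $\Theta_\ell$ with $|1-w\xi(\lambda)|<\gamma/4$ lie in an interval of length $\gamma$. There are thus at most $\epsilon s/2$ of them. For every other eigenvalue, (8) gives
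$$\operatorname{Re}\big(w\varphi(\lambda)\big)\le-\varrho^2+8(1-\varrho)/\gamma\le-(1-\epsilon).$$
The span of the corresponding eigenvectors meets $\mathcal E$ in dimension at least $s-k-\epsilon s/2\ge(1+\epsilon)s/2$. Compute the trace in an orthonormal basis extending one of this intersection. By (10) and $\|V\|\le1$,
$$\operatorname{Re}(w h_\ell)\le-(1-\epsilon)\frac{(1+\epsilon)s}2+\frac{(1-\epsilon)s}2<0. \tag{11}$$

Now map each $w_\ell$ to the projection of $w_\ell+\bar h_\ell$ onto the closed disk of radius $\varrho$. By Brouwer's theorem, this map on the product of the disks has a fixed point. There, each $\ell$ either has $h_\ell=0$, or has $|w_\ell|=\varrho$ with $\bar h_\ell$ a positive multiple of $w_\ell$. Inequality (11) excludes the second case. We take $z^\circ$ to be this point.

*The gap.* Choose $|\alpha|=1$ with $\alpha^2q_\ell=|q_\ell|$, and write $\alpha V=V_1+\iota V_2$ with $V_1,V_2$ real symmetric. Then
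$$p_{\ell\ell}-|q_\ell|=2\|V_2\|_F^2/s .$$
The contraction $V$ preserves norms on $\mathcal E$, so $V^*Vx=x$ there. Consequently $V^*=u(\Theta_\ell)^*$ on $u(\Theta_\ell)\mathcal E$. The subspace $\mathcal F=\mathcal E\cap u(\Theta_\ell)\mathcal E$ has dimension at least $s-2k\ge2\epsilon s$. On it, $V_2=(\alpha V-\bar\alpha V^*)/(2\iota)$ agrees with $g(\Theta_\ell)$, where $g=\operatorname{Im}(\alpha u)$.

Let $b=\epsilon\gamma^2/60$. If $|g(\lambda)|<b$, then $\alpha u(\lambda)$ is within $\sqrt2\,b$ of $1$ or of $-1$. By (9), such eigenvalues lie in two intervals of length $\gamma$, so there are at most $\epsilon s$ of them. Hence $\|V_2x\|\ge b\|x\|$ on a subspace of $\mathcal F$ of dimension at least $\epsilon s$. This gives $p_{\ell\ell}-|q_\ell|\ge2\epsilon b^2=4\beta$. □

Let $\Pi$ be the orthogonal projection onto block-constant vectors.

**Lemma 2.** *Let $U=U_{\Sigma_\circ}(z^\circ)$, $W=(|U_{ij}|^2)$ and $\Gamma=(U_{ij}^2)$. Let $\delta\in(0,1/2)$ and suppose that $\min_\ell s_\ell\ge C\delta^{-4}\log^2m$. With probability at least $1-1/m$, the following hold for all $\ell,\ell'$ and all $i\in\mathcal C(\ell)$:*

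*(a) $|U_{ii}|\le\delta$;*

*(b) $|W(\{i\},\mathcal C(\ell'))-p_{\ell\ell'}|\le\delta$;*

*(c) $\|We_i\|\le C/\sqrt{s_\ell}$;*

*(d) $\|W-\Pi W\Pi\|\le\delta$ and $\|\Gamma-\Pi\Gamma\Pi\|\le\delta$;*

*(e) $\|\Gamma\bar\Gamma\|_\infty\le1-2\beta+C\delta$.*

*Proof.* We use two published facts.

- **Concentration** [23, Theorem 5.17]. Let $f$ be a real function on a product of groups $\mathrm{SO}(s_\ell)$ with all $s_\ell\ge s\ge3$. If $f$ is $\Lambda$-Lipschitz for the joint Frobenius norm, then $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-cst^2/\Lambda^2}$.
- **Discrepancy** [24, Lemma 3.3]. Let $M$ be real symmetric with $\|M\|_\infty\le2$, and let $0<\alpha\le1$. If $|M(S,S')|\le\alpha\sqrt{|S||S'|}$ for all $S,S'$, then $\|M\|\le C\alpha(1+\log(2/\alpha))$.

We apply them to real and imaginary parts separately. Put $s=\min_\ell s_\ell$. The map $O\mapsto U$ is 2-Lipschitz for the Frobenius norm.

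(a), (b) We have $\mathbb EU_{\ell\ell}=(\operatorname{tr}U^0_{\ell\ell}/s_\ell)I=0$. The quantity $W(\{i\},\mathcal C(\ell'))$ is 4-Lipschitz and has mean $p_{\ell\ell'}$. Concentration and a union bound give both claims.

(c) Condition on all orientations except $O_\ell$. For $j\in\mathcal C(\ell)$, the entry $U_{ij}$ is centered and 2-Lipschitz, so $\mathbb E|U_{ij}|^4\le C/s_\ell^2$. For $j\notin\mathcal C(\ell)$, we have $U_{ij}=o^{\mathrm T}x_j$, where $o$ is a uniform unit vector and the $x_j$ are fixed, with $\|x_j\|\le1$ and $\sum_j\|x_j\|^2\le s_\ell$. Then $\mathbb E|U_{ij}|^4\le C\|x_j\|^4/s_\ell^2$. Summing gives $\mathbb E\|Ue_i\|_4^4\le C/s_\ell$.

The function $\|Ue_i\|_4$ is 2-Lipschitz. It is therefore at most $Cs_\ell^{-1/4}$, except with probability $2e^{-c\sqrt{s_\ell}}$. Since $\|We_i\|=\|Ue_i\|_4^2$, a union bound gives (c).

(d) Let $M$ be $W$ or $\Gamma$, and let $1\le|S|\le|S'|=t$. Since $\|U_{S,S'}\|_F\le\sqrt{|S|}$, the function $M(S,S')$ is $4\sqrt{|S|}$-Lipschitz. It deviates from its mean by more than $\alpha\sqrt{|S|t}$ with probability at most $4e^{-cs\alpha^2t}$. There are at most $m^{2t}$ such pairs of sets. Take $\alpha=c\delta^2$, sum over $t$, and apply the discrepancy bound. This gives $\|M-\mathbb EM\|\le\delta/2$ with probability at least $1-1/(4m)$.

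The matrix $\Pi M\Pi$ is nonrandom. By invariance under signed permutations within clusters, $\mathbb EM_{ij}$ depends only on the clusters of $i,j$ and on whether $i=j$. Thus $\mathbb EM-\Pi M\Pi$ is block diagonal, with blocks
$$(\mathbb EM_{ii}-\mathbb EM_{ij})\,(I-\mathbf 1\mathbf 1^{\mathrm T}/s_\ell),\qquad i\ne j\in\mathcal C(\ell).$$
By the moment bound in (c), its norm is at most $C/s\le\delta/2$.

(e) Fix $i\in\mathcal C=\mathcal C(\ell)$, and write $p=p_{\ell\ell}$ and $q=q_\ell$. Row $i$ of $\Gamma\bar\Gamma$ is a sum over paths $i\to j\to j'$. Their terms have moduli $W_{ij}W_{jj'}$, which add up to one. By (b), the paths that do not stay in $\mathcal C$ contribute at most $1-(p-\delta)^2$ to the $\ell_1$ norm of the row.

The other paths give the vector $\Gamma_{i,\mathcal C}\bar\Gamma_{\mathcal C,\mathcal C}$. By (d), $\Gamma_{\mathcal C,\mathcal C}$ is within $\delta$ of $(q/s_\ell)\mathbf 1\mathbf 1^{\mathrm T}$ in spectral norm. By (b) and (c), this vector therefore has $\ell_1$ norm at most
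$$|q|(p+\delta)+\delta\sqrt{s_\ell}\,\|We_i\|\le|q|p+C\delta.$$
The total is at most $1-p(p-|q|)+C\delta$. Now use (7) and Lemma 1. □

Let $d$ be the maximum over coordinates of the hyperbolic distance, on $\mathbb H^m$ or on $\mathbb D^m$. In particular, $d(w,0)=2\operatorname{artanh}\|w\|_\infty$ on $\mathbb D^m$.

**Lemma 3.** *Let $A$ be real symmetric, $z^\circ\in\mathbb H^m$ and $\widehat U=U_A(z^\circ)$. Let $J$ have entries $\widehat U_{ij}^2$ off the diagonal and zeros on it. Suppose that*
$$\|J\bar J\|_\infty\le1-\beta,\qquad 0<\rho\le\beta/40,\qquad \max_i|\widehat U_{ii}|\le\beta\rho/8 .$$
*Then the iterates of $F_A$ from any $z^{(0)}\in\mathbb H^m$ satisfy $\|U_A(z^{(2n)})-\widehat U\|\le C\rho$ whenever $n\ge1+d(z^{(0)},z^\circ)/(\beta\rho)$.*

*Proof.* Since $|\widehat U_{ii}|<1$, every row of $A$ has a nonzero off-diagonal entry, so the iteration is defined. By Theorem 1(iv), we may assume that $z^\circ=\iota\mathbf 1$. This substitution preserves $d$.

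Use the coordinates $w_i=(z_i-\iota)/(z_i+\iota)$. One update is then $w\mapsto\overline{f(w)}$, where $f_i=(\mu_i+\iota)/(\mu_i-\iota)$ defines a holomorphic self-map of $\mathbb D^m$. By (6), $f_i$ equals $1+2\iota G_{ii}$ evaluated with $z_i$ reset to $\iota$. We have $\partial G_{ii}/\partial z_j=G_{ij}^2$, and $dz_j/dw_j=2\iota$ at zero. Hence $f_i(0)=\widehat U_{ii}$ and $f'(0)=J$.

Cauchy's estimate on the complex line through $w$ gives
$$\|f(w)-f(0)-Jw\|_\infty\le2\|w\|_\infty^2\qquad\text{for }\|w\|_\infty\le1/2 .$$
Let $w',w''$ be the next two iterates of a point with $\|w\|_\infty\le\rho$. Then $\|w'-\bar J\bar w\|_\infty\le\beta\rho/8+2\rho^2$. As $\|J\|_\infty\le1$, we get $\|w'\|_\infty\le2\rho$ and
$$\|w''\|_\infty\le(1-\beta)\rho+\beta\rho/4+10\rho^2\le(1-\beta/2)\rho. \tag{12}$$

By the Schwarz–Pick lemma for the polydisk, an update never increases $d$. If $\|w\|_\infty>\rho$, project each coordinate onto the closed disk of radius $\rho$, and apply (12) to the projected point. This gives
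$$d(w'',0)\le d(w,0)-2\operatorname{artanh}\rho+2\operatorname{artanh}\big((1-\beta/2)\rho\big)\le d(w,0)-\beta\rho .$$
So the even iterates reach $\|w\|_\infty\le\rho$ within the stated time, and by (12) they remain there. At such a point $|z_i-\iota|\le3\rho$ for all $i$. The resolvent identity and (3) then give the claim. □

*Proof of Theorem 3.* Set $\rho=c_1\beta$ and $\delta=\beta\rho/16$, where $c_1$ is a sufficiently small absolute constant. Since $\gamma\le\epsilon<1/2$, both are bounded below by fixed powers of $\gamma$. For large $a$, Lemma 2 applies. We work on its event, which does not involve $D$, $\Omega_X$ or $\widehat\Sigma$.

By Theorem 1(iv), Algorithm 1 produces the same graph as the iteration for
$$A=D^{-1}(\widehat\Sigma-\Omega_X)D^{-1},\qquad z_i^{(0)}=\big(\iota\widehat\Sigma_{ii}-(\Omega_X)_{ii}\big)/D_{ii}^2 .$$
By (5), $\operatorname{Im}z_i^{(0)}\in[1/(2\kappa),2\kappa]$. Also $|\operatorname{Re}z_i^{(0)}|\le\kappa$. With Lemma 1, this gives $d(z^{(0)},z^\circ)\le C\log(\kappa/\gamma)$.

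*Step 1: the input error.* Let $H=(\Sigma_\circ+I)^{1/2}$. Since $D^{-1}\Sigma_XD^{-1}\preceq(1+\omega)H^2$, condition (5) gives $A=\Sigma_\circ+HEH$ with $\|E\|\le1/K$.

Let $G=(\Sigma_\circ-Z^\circ)^{-1}$, $\widehat G=(A-Z^\circ)^{-1}$ and $Z_1=Z^\circ+I$. Two applications of the resolvent identity give
$$HGH=I+H^{-1}(Z_1+Z_1GZ_1)H^{-1}.$$
As $\|H^{-1}\|\le1$, Lemma 1 bounds $\|HGH\|$ by some $K_1\le\gamma^{-C}$, whatever $B$ and $\Sigma_L$ are. Moreover $H\widehat GH=((HGH)^{-1}+E)^{-1}$. For $K\ge2K_1$, it follows that
$$\|\widehat G-G\|\le\|H(\widehat G-G)H\|\le2K_1^2/K.$$
For large $a$, the matrix $\widehat U=U_A(z^\circ)$ therefore satisfies $\|\widehat U-U\|\le\delta$.

*Step 2: balancing.* For unitary matrices $U$ and $U'$, the Cauchy–Schwarz inequality gives
$$\sum_j|U_{ij}'^{\,2}-U_{ij}^2|\le2\|U'-U\|,\qquad \sum_j\big||U'_{ij}|^2-|U_{ij}|^2\big|\le2\|U'-U\|. \tag{13}$$
By Lemma 2(a), $|\widehat U_{ii}|\le2\delta=\beta\rho/8$. By (13), $\|J-\Gamma\|_\infty\le C\delta$, so Lemma 2(e) gives $\|J\bar J\|_\infty\le1-\beta$. Lemma 3 now applies for every $n\ge K\log(2\kappa)$. Using (13) again, the output of Algorithm 1 satisfies
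$$\tau:=\|\widehat W-W\|_\infty\le C\rho .$$
In particular, $\delta+\tau\le Cc_1\epsilon^3$.

*Step 3: clustering.* Suppose inductively that $R$ is a union of true clusters, the smallest of size $s$. Restrict $\widehat W$, $W$ and $\Pi$ to $R$, and put $W_0=\Pi W\Pi$.

The matrix $W_0$ acts on block-constant vectors as $(p_{\ell\ell'})$ and vanishes on their orthogonal complement. By (7) and Gershgorin's theorem, its eigenvalues on the range of $\Pi$ lie in $[2\epsilon,1]$. The spectral norm of a symmetric matrix is at most its $\|\cdot\|_\infty$ norm, so $\|\widehat W-W_0\|\le\delta+\tau\le\epsilon/2$.

Let $\psi(x)=1/x$ for $x\ge\epsilon$ and $\psi(x)=0$ otherwise. Put $\widehat P=\psi(\widehat W)$ and $P_0=\psi(W_0)$. Both have norm at most $1/\epsilon$, and $\widehat\Pi=\widehat P\widehat W$, $\Pi=P_0W_0$. The circle with diameter $[\epsilon,2]$ stays at distance at least $\epsilon/2$ from both spectra. Cauchy's formula on this circle gives $\|\widehat P-P_0\|\le C(\delta+\tau)/\epsilon^3$.

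Let $\Delta=\max_i\|(\widehat\Pi-\Pi)e_i\|$, and decompose
$$(\widehat\Pi-\Pi)e_i=\widehat P(\widehat W-W)e_i+(\widehat P-P_0)We_i+P_0\Pi(W-W_0)e_i .$$
We bound the three terms in turn.

- Since $\widehat P=\widehat P\widehat\Pi$, each column of $\widehat P$ has norm at most $(\Delta+s^{-1/2})/\epsilon$. The first term is at most $\tau$ times this.
- By Lemma 2(c), the second term is at most $C(\delta+\tau)\epsilon^{-3}s^{-1/2}$.
- The deviations in Lemma 2(b) are at most $\delta$, and their absolute values sum to at most two. Hence $\|\Pi(W-W_0)e_i\|^2\le2\delta/s$, and the third term is at most $\epsilon^{-1}\sqrt{2\delta/s}$.

For small $c_1$, these bounds yield $\Delta\le0.1\,s^{-1/2}$.

For $j\in\mathcal C(\ell)$, we have $\Pi e_j=\mathbf 1_{\mathcal C(\ell)}/s_\ell$, which has norm $s_\ell^{-1/2}$. Measure all lengths in units of $s^{-1/2}$. The chosen index $i$ has $\|\widehat\Pi e_i\|\in[0.9,1.1]$, and so $\|\Pi e_i\|\ge0.8$. The distance $\|\widehat\Pi e_j-\widehat\Pi e_i\|$ is then at most $0.2$ if $j$ is in the cluster of $i$, and at least $0.6$ otherwise. The threshold lies in $[0.45,0.55]$. Thus exactly one true cluster is removed, which completes the induction. □

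*Proof of Theorem 4.* (i) Fix a query $(S,S')$. We show that its answer is $\min(|S|,|S'|)$, except with probability $2e^{-m/36}$. By deleting elements of the larger set, we may assume that $|S|=|S'|$.

Let $\chi=|S\cap\mathcal C(1)|-|S'\cap\mathcal C(1)|$. This is a sum of $s$ values drawn without replacement from a population in $[-1,1]$ with mean zero. Hoeffding's inequality [25] gives
$$\mathbb P(|\chi|>k)\le2e^{-k^2/(2s)}=2e^{-m/36}.$$

Fix a bisection with $|\chi|\le k$. There is a perfect matching between $S\setminus S'$ and $S'\setminus S$ in which only $|\chi|$ pairs join different clusters. Let $A$ be the identity plus the adjacency matrix of this matching. Then $A_{S,S'}$ is a permutation matrix.

The block of $A$ between the two clusters has rank at most $k$, so it equals $t^2B_1B_2^{\mathrm T}$ for some $B_1,B_2$. Suitable symmetric matrices $\Theta_1,\Theta_2$, not necessarily positive, then make (1) equal to $A$. Hence $\det(\Sigma_X)_{S,S'}$ is a nonzero polynomial in $(B,\Theta)$. These parameters have a joint density, so the determinant is almost surely nonzero.

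Now fix the random bits of the algorithm, and consider the run in which every answer is full rank. Its queries and its output do not depend on the bisection. The actual run differs from it with probability at most $2Qe^{-m/36}$, and its output is correct with probability at most $\pi_0$.

(ii) Condition on the bisection, the errors, and the $k\times N$ matrices $\Xi_0,\Xi_1,\Xi_2$ of sampled values of $\xi_0,\xi_1,\xi_2$. Only $B$ remains random. After division by $t$, the rows of the $m\times N$ data matrix are independent Gaussian vectors. A row in cluster $\ell$ has mean $O(1/t)$ and covariance
$$(\Xi_0+\Xi_\ell/t)^{\mathrm T}(\Xi_0+\Xi_\ell/t).$$
Since $N\le k$, the limit $\Xi_0^{\mathrm T}\Xi_0$ is almost surely nonsingular. The conditional law therefore converges in total variation to that of $m$ independent $\mathcal N(0,\Xi_0^{\mathrm T}\Xi_0)$ rows. By dominated convergence, the laws of the rescaled data under the different bisections converge in total variation to a common limit. The best success probability thus tends to $\pi_0$. □
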